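# Automated Model Selection on Weakly Overlapping Mixtures: Sharp Bounds for the Extra Components

Claude

*Autonomous unpublished manuscript*

**Abstract—** Maximizing the Bayesian Ying-Yang (BYY) harmony function of an overfitted mixture is expected to remove the extra components. For the asymptotic harmony function, Ma proved this when the actual components do not overlap at all, and argued informally that it persists under weak overlap. We analyze the weak-overlap case for Gaussian mixtures with arbitrary covariance matrices and, more generally, for exponential families satisfying two regularity conditions. The true mixing proportions are assumed to be bounded below.

If the average overlap $\varepsilon$ is small enough, every global maximizer has one component close to each of the $k^*$ actual ones. Its other components have total weight $O(\varepsilon)$, and at most $\exp\{-c/(\varepsilon\ln^2(1/\varepsilon))\}$ when $k^*\le7$. For Gaussian mixtures, the constants depend only on the lower bound for the proportions. The exponential bound is attained up to the value of $c$, so the extra weight need not vanish. It does vanish for $k^*\le7$ on a suitably bounded search region. The number seven cannot be raised: the extra weight can be of order $\varepsilon$, up to logarithmic factors, for every $k^*\ge8$ in a suitable regular family and for every $k^*\ge10$ in the Gaussian family.

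## I. Introduction

A finite mixture describes data drawn from several populations, and the number $k^*$ of these populations is seldom known. The usual remedy is to fit mixtures of several sizes and compare them by a penalized criterion; see [2], [3] for the theory of order estimation. BYY harmony learning [4] fits only one mixture, with $k\ge k^*$ components, and relies on the objective function to discard the unnecessary ones. This behavior is called automated model selection (AMS), and it has been observed in experiments on Gaussian mixtures [5].

The closest theoretical work is that of Ma [1]. Its Theorem 1 concerns identifiable mixtures whose true posterior probabilities are all 0 or 1. It states that the global maximizers of the asymptotic harmony function are then exactly the true mixture, padded with components of weight zero. No Gaussian mixture with $k^*\ge2$ satisfies this hypothesis. For weak overlap, [1] shows that the true parameters are nearly optimal and argues informally that the number of positive proportions remains $k^*$. It also relates the bias of the estimates to the overlap.

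The harmony function coincides with the conditional classification likelihood of Baudry [6]. On compact parameter sets, he proved consistency for its population maximizers, whose order need not be $k^*$. An annealed version of the entropy term is studied in [7]. For a related hard-assignment criterion, with densities bounded above and below on a compact space, Dumont [8] proved by merging classes that the optimal number of classes is finite. In entropy-constrained quantization, György et al. [9] showed that sufficiently light tails give finitely many codewords and sufficiently heavy tails give infinitely many. Our removal and insertion arguments are in the spirit of [8] and [9]. Anti-concentration has been used before to identify weakly overlapping Gaussians, for example in [10]. We know of no earlier bound on the weight that a harmony maximizer gives to extra components under positive overlap.

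In this paper, we determine how large that weight $w$ can be. As in [1], we study the asymptotic harmony function. We assume a regular exponential family, true proportions bounded below, and a small average overlap $\varepsilon$. With $\delta=\varepsilon\ln^2(1/\varepsilon)$, the results are as follows.

1. Every global maximizer approximates the $k^*$ actual components and has $w\le C\varepsilon$. If $k^*\le7$, then $w\le e^{-c/\delta}$, and $w=0$ on a suitably bounded search region. For Gaussian mixtures, the constants do not depend on $k$, the dimension, the means or the covariances (Theorem 1).
2. There are Gaussian mixtures with $w\ge e^{-C/\delta}$ for all $k>k^*$. Even two distant, equally weighted unit Gaussians give $w>0$. Hence the exact form of the weak-overlap claim in [1] fails for unrestricted Gaussian parameters (Theorem 2).
3. The weight can be as large as $c\varepsilon/\ln^{k^*}(1/\varepsilon)$ when $k^*\ge8$ in a suitable regular family, and when $k^*\ge10$ in the Gaussian family (Theorem 3).

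Section II sets up the model. Section III proves the AMS property under weak overlap, and Section IV proves the lower bounds. Section V lists what remains open.

## II. The Harmony Function on Regular Exponential Families

### A. Regular Exponential Families

Let $\mu$ be a $\sigma$-finite measure on $R^n$. Integrals are taken with respect to $\mu$ unless stated otherwise, and functions equal almost everywhere are identified. Let $\mathcal Q$ be a finite-dimensional linear space of measurable functions that contains the constants. The component densities form the family
$$\mathcal F=\Big\{e^Z: Z\in\mathcal Q,\ \int e^Z=1\Big\}.$$
For a density $\phi$, we write $E_\phi$, $P_\phi$ and $\|Z\|_\phi=(E_\phi Z^2)^{1/2}$.

For $K\ge1$, we call $\mathcal F$ *$K$-regular* if, for every $\phi\in\mathcal F$, we have $\mathcal Q\subset L^2(\phi)$ and every $Z\in\mathcal Q$ with $\|Z\|_\phi=1$ satisfies
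$$E_\phi e^{|Z|/K}\le2,\tag{1}$$
$$P_\phi(|Z|\le t)\le Kt^{1/K}\quad(t>0).\tag{2}$$
Suppose that $Z\in\mathcal Q$ and $\|Z\|_\phi\le d\le1/(4K)$. Then Eq. (1), with the Markov and Cauchy–Schwarz inequalities, gives
$$P_\phi(|Z|>t)\le2e^{-t/(Kd)},\qquad E_\phi\big[|Z|^re^{2|Z|}\big]\le C_Kd^r\quad(0\le r\le8).\tag{3}$$

For $0<\nu\le1$, let $\mathcal F_\nu$ be the family on $R$ for which $d\mu=|x|^{\nu-1}dx$ and $\mathcal Q$ consists of the polynomials of degree at most two. Its members are proportional to $e^{-z^2/2}$ with $z=(x-m)/\sigma$. Thus $\mathcal F_1$ is the univariate Gaussian family.

**Lemma 1.** (a) The following families are $K$-regular, with an absolute constant $K$, in every dimension:

- the Gaussian families with unrestricted, diagonal or spherical covariance matrices;
- every family for which $\mu$ has a log-concave density and $\mathcal Q$ consists of the affine functions.

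(b) $\mathcal F_\nu$ is $K$-regular with $K$ depending only on $\nu$. If $\phi\propto e^{-z^2/2}$ is a member, the coefficients of any $Z\in\mathcal Q$ as a polynomial in $z$ are bounded by $C_\nu\|Z\|_\phi$.

**Proof:** We use three known facts, in which $C$ is absolute and $s\ge2$.

- Under a Gaussian law, polynomials of degree at most two satisfy $\|Z\|_{L^s}\le(s-1)\|Z\|_{L^2}$ [11, Theorem 5.10].
- Under a log-concave law, affine functions satisfy $\|Z\|_{L^s}\le Cs\|Z\|_{L^2}$ (Borell's lemma [12]).
- Under a log-concave law, polynomials of degree at most two with $\|Z\|_{L^2}=1$ satisfy $P(|Z|\le t)\le C\sqrt t$ [13, Theorem 8].

Moment growth of order $s$ implies Eq. (1) by expanding the exponential. This proves (a).

For (b), let $\varphi$ be the standard normal density and put $l=m/\sigma$. Constants may now depend on $\nu$. Under $\phi$, the variable $z$ has Lebesgue density proportional to $W\varphi$, where
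$$W(z)=\Big(\frac{|z+l|}{1+|l|}\Big)^{\nu-1}\ge\frac1{1+|z|}.$$
Fix $r>1$ with $r(1-\nu)<1$, and let $r'$ be its conjugate exponent. Outside the interval $J=\{|z+l|<(1+|l|)/2\}$ we have $W\le2$. On $J$ we have $\varphi\le C/(1+|l|)$, and $\int_JW^rdz\le C(1+|l|)$. Hence, uniformly in $l$,
$$\int W^r\varphi\,dz\le C,\qquad c\le\int W\varphi\,dz\le C.\tag{4}$$
The lower bound on $W$ and the equivalence of norms on quadratics give the coefficient bound, and therefore $\|Z\|_\varphi\le C\|Z\|_\phi$. Hölder's inequality gives $\|Z\|_{L^s(\phi)}\le Cs\|Z\|_\varphi$ and $P_\phi(A)\le CP_\varphi(A)^{1/r'}$ for every event $A$. So the two $L^2$ norms are equivalent, and Eqs. (1) and (2) pass from $\varphi$ to $\phi$. **Q. E. D.**

### B. The Asymptotic Harmony Function

The data have density $p=\sum_{j=1}^{k^*}f_j$, where $f_j=\alpha_j^*\phi_j^*$, $\phi_j^*\in\mathcal F$, $k^*\ge2$, and $\mathcal F$ is $K$-regular. We abbreviate $E_{\phi_j^*}$ and $\|\cdot\|_{\phi_j^*}$ to $E_j$ and $\|\cdot\|_j$.

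Let $G=(g_1,\dots,g_k)$ be a list of weighted components $g_i=\alpha_i\phi_i$, with $\phi_i\in\mathcal F$ and weights $\alpha_i\ge0$ that are not all zero. Put
$$q_G=\sum_ig_i,\qquad |G|=\sum_i\alpha_i,\qquad \tau_i=\frac{g_i}{q_G},\qquad I_G=-\sum_i\tau_i\ln\tau_i .$$
The asymptotic harmony function of [1] is
$$H(G)=\int p\,h_G,\qquad h_G=\sum_i\tau_i\ln g_i=\ln q_G-I_G.\tag{5}$$
It is finite because $\mathcal Q\subset L^2(p)$. For the true list $G^*=(f_1,\dots,f_{k^*})$, we write $\tau_j^*$ and $I^*$.

A *$k$-maximizer over* $\mathcal A\subseteq\mathcal F$ is a list $\hat G$ that globally maximizes $H$ among the lists of length $k$ with $|G|=1$ and all $\phi_i\in\mathcal A$. To dispense with the normalization, put
$$F(G)=H(G)-|G|+1.$$
Since $H(G/|G|)=H(G)-\ln|G|\ge F(G)$, we have
$$F(\hat G)\ge F(G)\tag{6}$$
for every list $G$ of at most $k$ components from $\mathcal A$, whatever its total weight.

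If a list $S$ is appended to $G$ and $u=q_S/q_G$, then $h_{G\cup S}=(h_G+uh_S)/(1+u)$. Therefore
$$h_{G\cup S}-h_G=\frac u{1+u}\,(\ln u+I_G-I_S).\tag{7}$$

**Lemma 2.** For every $k$, a $k$-maximizer over $\mathcal F$ exists. In $\mathcal F_1$, one also exists over $\mathcal A_r=\{N(m,\sigma^2):m^2+\sigma^2\le r\}$ for every $r>0$.

**Proof:** Take a maximizing sequence. Along a subsequence, each weighted component is either always zero or of the form $e^{Z_t}$, $t=1,2,\dots$, with one of the following two behaviors.

In the first, $Z_t\to Z$ in $\mathcal Q$. Then $e^Z$ is integrable by Fatou's lemma, so it is a weighted component. The constraint defining $\mathcal A_r$, if imposed, is preserved.

In the second, $Z_t/c_t\to Z\ne0$ with $c_t\to\infty$. By Eq. (2), $Z$ is nonzero almost everywhere, and by Fatou's lemma $\{Z>0\}$ is null. Hence $e^{Z_t}\to0$ almost everywhere.

Thus the lists converge almost everywhere to a list $G$ with $|G|\le1$. The functions $h$ converge to $h_G$, read as $-\infty$ if $G$ vanishes. The functions $(h-\ln p)_+\le\ln_+(q/p)$ are uniformly integrable under $p$, because $\int p\,(q/p)=1$. So $H(G)$ is at least the supremum. In particular $G$ does not vanish, and normalizing it does not decrease $H$. **Q. E. D.**

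## III. Asymptotic Analysis of Automated Model Selection under Weak Overlap

Throughout this section, $\min_j\alpha_j^*\ge a>0$, so that $k^*\le1/a$. The positive constants $c$ and $C$ may change from line to line. They depend only on $a$ and $K$, as does the meaning of "small". We set $e^{-c/0}=0$.

### A. Measures of Overlap

The average overlap measure used in [1], which goes back to [14], equals
$$\varepsilon=\max_j\int p\,\tau_j^*(1-\tau_j^*).$$
It is positive, and we put $\delta=\varepsilon\ln^2(1/\varepsilon)$. For $j\ne l$,
$$\int\min(f_j,f_l)\le\int p\min(\tau_j^*,1-\tau_j^*)\le2\varepsilon.\tag{8}$$

We need two finer quantities. Let $b_j$ be the orthogonal projection of $\xi_j=\ln\tau_j^*+I^*$ onto $\mathcal Q$ in $L^2(\phi_j^*)$, and define
$$\beta=\max_j\|b_j\|_j,\qquad \omega=\int_{\{I^*>1.95\}}p .$$
The first measures the bias caused by the entropy term. The second measures the region where many components compete. Since $\ln7<1.95$, we have $\omega=0$ whenever $k^*\le7$.

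**Lemma 3.** If $\varepsilon$ is small, then
$$\mathcal E:=\int pI^*\le C\varepsilon\ln(1/\varepsilon),\qquad\omega\le C\varepsilon,\qquad\beta\le C\delta.$$

**Proof:** We split $[0,1]$ as in the proof of [1, Theorem 2], taking the cut at $\varepsilon$. The function $-t\ln t$ increases on $[0,\varepsilon]$, and $-\ln t/(1-t)$ decreases on $(0,1)$. Hence
$$-t\ln t\le[\varepsilon+2t(1-t)]\ln(1/\varepsilon),$$
which bounds $\mathcal E$.

By compactness of the simplex, $I^*>1.95$ implies $\sum_j\tau_j^*(1-\tau_j^*)\ge c$. Markov's inequality then bounds $\omega$.

Since $E_j[1/\tau_j^*]=1/\alpha_j^*$ and $I^*\le\ln k^*$, we have $\|\xi_j\|_j\le C$. Also $E_j|\xi_j|\le2\mathcal E/a$. For $Z\in\mathcal Q$ with $\|Z\|_j=1$, splitting at $|Z|=T$ and using Eq. (1) gives
$$|E_j\xi_jZ|\le2T\mathcal E/a+Ce^{-cT}.$$
Taking $T$ to be a large multiple of $\ln(1/\varepsilon)$ bounds $\beta$. **Q. E. D.**

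### B. Three Estimates on the Harmony Function

For $Y=(Y_1,\dots,Y_{k^*})\in\mathcal Q^{k^*}$, put
$$G_Y=(f_1e^{Y_1},\dots,f_{k^*}e^{Y_{k^*}}),\qquad d=\max_j\|Y_j\|_j .$$
If $d$ is small, Eq. (3) shows that $G_Y$ is a list of weighted components and that
$$\int|f_je^{Y_j}-f_j|\le Cd,\qquad\int\frac{p^2}{q_{G_Y}}\le\sum_j\int f_je^{-Y_j}\le C.\tag{9}$$
The middle inequality is the Cauchy–Schwarz inequality, applied pointwise.

Our first estimate finds the actual components inside any mixture that is as good as the true one. It applies Eq. (2) under the *fitted* components, which is why $k$ does not enter.

**Lemma 4.** Let $\varepsilon$ be small, $|G|=1$ and $H(G)\ge H(G^*)$. After relabeling, $G=G_Y\cup S$ with $d\le C\varepsilon^{1/3}$ and a possibly empty list $S$.

**Proof:** Write $q=q_G$. By Eq. (5), the hypothesis reads
$$\int p\ln(p/q)+\int pI_G\le\mathcal E.$$
Put $\eta=\varepsilon^{1/3}$ and fix $j$. Pinsker's inequality and the bound $1-\max_i\tau_i\le I_G$ give
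$$\int f_j\Big[\Big|\frac qp-1\Big|+(1-\max_i\tau_i)+(1-\tau_j^*)\Big]\le\sqrt{2\mathcal E}+\mathcal E+\varepsilon\le\frac{a\eta}2 .$$
So the bracket is at most $\eta$ on a set of $f_j$-mass at least $a/2$. On this set,
$$\frac{\max_ig_i}{f_j}=\frac qp\cdot\frac{\max_i\tau_i}{\tau_j^*}\in[e^{-4\eta},e^{4\eta}].$$
With $Z_i=\ln(g_i/f_j)\in\mathcal Q$ for $\alpha_i>0$, it follows that
$$\frac a2\le\sum_i\int_{\{|Z_i|\le4\eta\}}f_j\le2\sum_i\alpha_iP_{\phi_i}(|Z_i|\le4\eta).$$
The weights sum to one, so one of these probabilities is at least $a/4$. For that $i$, Eq. (2) gives $\|Z_i\|_{\phi_i}\le C\eta$. By Eq. (3),
$$\alpha_j^*\|Z_i\|_j^2=\alpha_iE_{\phi_i}[Z_i^2e^{-Z_i}]\le C\eta^2,$$
and hence $\int|g_i-f_j|\le C\eta$. By Eq. (8), $\int|f_j-f_l|\ge2a-4\varepsilon$ for $j\ne l$. Different $j$ therefore yield different $i$. **Q. E. D.**

The second estimate expands $F$ around the true mixture.

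**Lemma 5.** If $\varepsilon$ and $d$ are small, then
$$\Big|F(G_Y)-F(G^*)-\frac12\sum_j\alpha_j^*\big(\|b_j\|_j^2-\|Y_j-b_j\|_j^2\big)\Big|\le C(\varepsilon+d)^{1/4}d^2 .$$

**Proof:** For $0\le t\le1$, let $q,\tau_j,I,h$ refer to $G_{tY}$, and put $\bar Y=\sum_j\tau_jY_j$. Differentiation in $t$ gives $\tau_j'=\tau_j(Y_j-\bar Y)$ and
$$h'=\sum_j\tau_jY_j(1+\ln\tau_j+I),\qquad h''=\sum_j\tau_j(Y_j-\bar Y)^2(2+\ln\tau_j+I).$$
We have $\tau_j|2+\ln\tau_j+I|\le C\tau_j^{3/4}$ and $(Y_j-\bar Y)^2\le\sum_l\tau_l(Y_j-Y_l)^2$. Consequently,
$$|h''|\le C\sum_{j\ne l}(\tau_j\tau_l)^{3/4}Y_j^2 .$$
Two applications of the Cauchy–Schwarz inequality yield
$$\int p(\tau_j\tau_l)^{3/4}Y_j^2\le\Big(\int\frac{p^2}q\Big)^{1/2}\Big(\int q\tau_jY_j^8\Big)^{1/4}\Big(\int q\tau_j\tau_l\Big)^{1/4}.$$
On the right, the first integral is at most $C$ by Eq. (9), and the second is at most $Cd^8$ by Eq. (3). The third is at most $\int\min(f_je^{tY_j},f_le^{tY_l})\le2\varepsilon+Cd$ by Eqs. (8) and (9). Taylor's formula, applied pointwise and integrated against $p$, now gives
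$$H(G_Y)-H(G^*)=\sum_j\alpha_j^*E_j[Y_j(1+\xi_j)]+O\big((\varepsilon+d)^{1/4}d^2\big).$$
By Eq. (3),
$$|G_Y|-1=\sum_j\alpha_j^*\Big(E_jY_j+\frac12\|Y_j\|_j^2\Big)+O(d^3).$$
Subtract the two expansions and use $E_j[Y_j\xi_j]=E_j[Y_jb_j]$. **Q. E. D.**

The third estimate limits what extra components can gain. For $\mathcal A\subseteq\mathcal F$, define its *reach* by
$$\Lambda(\mathcal A)=\sup\{\|Z\|_\psi:\ \psi\in\mathcal A,\ Z\in\mathcal Q,\ \min_j\|Z\|_j\le1\}.$$

**Lemma 6.** Let $d$ be small, let $S$ be any list from $\mathcal A$ with total weight $w$, and put $D=H(G_Y\cup S)-H(G_Y)$. Then
$$D\le0.995\,w+C(\omega+e^{-c/d}),\tag{10}$$
$$D\le C\sqrt w,\qquad D\le C(w+e^{-c/d}).\tag{11}$$
If $\omega=0$ and $\Lambda(\mathcal A)d$ is small, then $D\le0.999\,w$.

**Proof:** We may assume $w>0$. Let $q,\tau_j,I$ refer to $G_Y$, and put $s=q_S$ and $u=s/q$. By Eq. (7),
$$D\le\int p\Psi,\qquad\Psi=\frac u{1+u}(\ln u+I).$$
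Let $R=\sum_j\tau_j^*|e^{Y_j}-1|$. Then $|q/p-1|\le R$ and $\sum_j|\tau_j-\tau_j^*|\le2R$. Choose $0<\gamma\le0.005$, depending only on $a$, so that $R\le\gamma$ implies $|I-I^*|\le0.01$. Put
$$B_1=\{R>\gamma\},\qquad B=B_1\cup\{I^*>1.95\}.$$
With $T_j=\{|e^{Y_j}-1|>\gamma/2\}$, we have $R\le\gamma/2+\sum_j\tau_j^*|e^{Y_j}-1|1_{T_j}$. The Markov and Cauchy–Schwarz inequalities and Eq. (3) give
$$\int_{B_1}p\le\frac2\gamma\sum_j\alpha_j^*E_j\big[|e^{Y_j}-1|1_{T_j}\big]\le Ce^{-c/d}.\tag{12}$$

Outside $B$, we have $I\le1.96$ and $q\ge0.995p$. The tangent bound $\ln u\le0.99u-1-\ln0.99$ shows that $\ln u+1.96\le0.99(1+u)$. Hence
$$p\Psi\le0.99\,sp/q\le0.995\,s\quad\text{outside }B.\tag{13}$$

Everywhere, $\Psi\le\ln_+u+\ln k^*$. Writing $u=(s/2p)(2p/q)$, we obtain
$$p\Psi\le s/2+p\,[C+\ln_+(p/q)].\tag{14}$$
Jensen's inequality gives $\ln(p/q)\le\sum_j\tau_j^*|Y_j|$, and so $\int p\ln_+^2(p/q)\le d^2$. By Eq. (12) and the Cauchy–Schwarz inequality, the last term of Eq. (14) has integral at most $Ce^{-c/d}$ over $B_1$. Its integral over $B\setminus B_1$ is at most $C\omega$, because $p/q$ is bounded there. Together with Eq. (13), this proves Eq. (10).

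Next, $\Psi\le C\ln(1+u)\le C\min(u,\sqrt u)$. By Eq. (9),
$$D\le C\int p\sqrt{s/q}\le C\sqrt w.$$
Also $p\Psi\le Cs$ outside $B_1$. Using Eq. (14) on $B_1$ gives the second part of Eq. (11).

Finally, let $\omega=0$ and put $V=\max_j|Y_j|$. On $B_1$ we have $e^V-1\ge R>\gamma$, so that
$$p\Psi\le Csp/q\le Cse^V\le Cs(e^V-1)\le Cs\sum_j|Y_j|e^{|Y_j|}.$$
Applying Eq. (3) under each component of $S$, and Eq. (13) outside $B_1$, gives $D\le(0.995+C\Lambda(\mathcal A)d)\,w$. **Q. E. D.**

### C. The AMS Property under Weak Overlap

For small $\varepsilon$, Lemma 3 shows that $G_b=(f_je^{b_j})_j$ is a list of weighted components. We call $\mathcal A\subseteq\mathcal F$ a *search set* if it contains the normalized components of $G^*$ and of $G_b$. The unrestricted choice $\mathcal A=\mathcal F$ is always a search set.

**Theorem 1.** For every $a>0$ and $K\ge1$, there are $\varepsilon_0,c,C>0$ with the following property. Suppose that $\mathcal F$ is $K$-regular, $\min_j\alpha_j^*\ge a$ and $\varepsilon\le\varepsilon_0$. Let $k\ge k^*$, and let $\hat G$ be any $k$-maximizer over a search set $\mathcal A$. After relabeling, $\hat G=G_Y\cup S$, where $Y$ and the total weight $w$ of the extra components $S$ satisfy:

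(i) $w\le C\omega+e^{-c/\beta}$. In particular, $w\le C\varepsilon$ for every $k^*$, and
$$w\le\exp\Big\{-\frac c{\varepsilon\ln^2(1/\varepsilon)}\Big\}\quad\text{if }k^*\le7.$$

(ii) $\|Y_j-b_j\|_j\le C(\varepsilon^{1/16}\beta+\sqrt\omega)$ for every $j$. In particular, $d\le C\sqrt\varepsilon$ for every $k^*$, and $d\le C\delta$ if $k^*\le7$.

(iii) If $\omega=0$ and $\Lambda(\mathcal A)\beta\le c$, then $w=0$.

**Proof:** Lemma 4 gives the decomposition, with $d\le C\varepsilon^{1/3}$. Put
$$\Gamma=F(\hat G)-F(G_Y)=D-w,\tag{15}$$
where $D$ is as in Lemma 6. By Eq. (6), $\Gamma\ge0$. By Eq. (10),
$$\Gamma+0.005\,w\le C(\omega+e^{-c/d}).\tag{16}$$
In particular, $\Gamma\le C(\omega+d^3)$.

Eq. (6) also gives $F(G_Y)\ge F(G^*)-\Gamma$. By Lemma 5,
$$\frac a2d^2\le\frac12\sum_j\alpha_j^*\|Y_j\|_j^2\le\beta d+C\varepsilon^{1/12}d^2+C\omega .$$
For small $\varepsilon$, this and Lemma 3 imply
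$$d\le C(\beta+\sqrt\omega)\le C\sqrt\varepsilon.\tag{17}$$
Substituting into Eq. (16), we obtain
$$w\le C\big(\omega+e^{-c/\beta}+e^{-c/\sqrt\omega}\big).$$
The last term is at most $C\omega$. Since $\beta$ is small, the factor $C$ in front of $e^{-c/\beta}$ is absorbed by decreasing $c$. With Lemma 3, this proves (i).

Likewise $F(G_Y)\ge F(G_b)-\Gamma$. Applying Lemma 5 to both $Y$ and $b$, and using $d,\beta\le C\sqrt\varepsilon$, we get
$$\frac a2\|Y_j-b_j\|_j^2\le C\varepsilon^{1/8}(d^2+\beta^2)+C\omega\le C(\varepsilon^{1/8}\beta^2+\omega).$$
This proves (ii).

Under the hypotheses of (iii), Eq. (17) shows that $\Lambda(\mathcal A)d$ is small. Eq. (15) and Lemma 6 then give $w\le D\le0.999\,w$, so $w=0$. **Q. E. D.**

Theorem 1 justifies the practice of discarding negligible components. Any threshold strictly between the bound in (i) and $a/2$ leaves exactly $k^*$ components, however large $k$ is.

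For Gaussians, the norm $\|Y_j\|_j$ has a direct meaning. With $z=(\Sigma_j^*)^{-1/2}(x-m_j^*)$, write $Y_j=c_0+c_1^Tz+z^TAz-\operatorname{tr}A$, where $A$ is symmetric. Then
$$\|Y_j\|_j^2=c_0^2+|c_1|^2+2\|A\|_F^2.$$
In these coordinates, the fitted component has covariance $(\mathrm{Id}-2A)^{-1}$, mean $(\mathrm{Id}-2A)^{-1}c_1$ and weight $\alpha_j^*(1+c_0+O(d^2))$. So (ii) controls the relative errors in the proportions, the Mahalanobis errors in the means and the relative Frobenius errors in the covariances, with no dependence on the dimension.

The number seven comes from the step leading to Eq. (13). The inequality $\ln u+I\le1+u$ holds for all $u>0$ exactly when $I\le2$, and $\ln7<2<\ln8$.

## IV. Analysis of the Sharpness of the Bounds

We now work in $\mathcal F_\nu$ with equal true weights $1/k^*$ and
$$\phi_j^*\propto e^{-z_j^2/2},\qquad z_j=z_j(x)=(x-m_j)/\sigma_j .$$
We fix $k^*$ and $\nu$, on which constants may depend, and consider sequences of true mixtures with $\varepsilon\to0$. For each mixture we choose any $k>k^*$ and any $k$-maximizer $\hat G=G_Y\cup S$ as in Theorem 1. All limits below are uniform in these choices.

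### A. Insertion of a Narrow Component

Fix $v>0$, put $u_0(z)=ve^{-z^2/2}$, and define
$$\Phi_0=\int u_0\,d\mu,\qquad\Phi_1=\int\frac{u_0}{1+u_0}\,d\mu,\qquad\Phi_2=\int\frac{u_0\ln u_0}{1+u_0}\,d\mu .$$
Below, $q$ and $I$ refer to $G_Y$.

**Lemma 7.** Let $x_0$ and $\rho>0$ vary along the sequence, with $x_0=0$ if $\nu<1$. Suppose that $\rho(1+|z_j(x_0)|)/\sigma_j\to0$ for every $j$, and that the search set contains the member with location $x_0$ and scale $\rho$. Then the quantity $\Gamma$ in Eq. (15) satisfies
$$\Gamma\ge\rho^\nu\Big\{p(x_0)\big[\Phi_2+\Phi_1I(x_0)+o(1)\big]-q(x_0)\Phi_0\Big\}.$$

**Proof:** Let $g(x)=q(x_0)u_0((x-x_0)/\rho)$, a component of weight $\rho^\nu q(x_0)\Phi_0$. Since $k>k^*$, Eqs. (6) and (7) give
$$\Gamma\ge\int p\,\frac u{1+u}(\ln u+I)-\rho^\nu q(x_0)\Phi_0,\qquad u=g/q .$$
Substitute $x=x_0+\rho z$. Up to an additive constant, each of $\ln f_j$ and $\ln f_j+Y_j$ is a quadratic in $z_j$ with bounded coefficients, by Lemma 1(b). Its values at $x$ and $x_0$ therefore differ by at most $\eta(1+z^2)$, where $\eta\to0$. The same bound follows for $\ln p$ and $\ln q$.

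For fixed $z$, we thus have $p(x)/p(x_0)\to1$, $u\to u_0(z)$ and $I(x)-I(x_0)\to0$. Once $\eta\le1/8$, the integrand divided by $p(x_0)$ is bounded in absolute value by $C(1+z^2)e^{-z^2/4}$. Dominated convergence completes the proof. **Q. E. D.**

Since $\Gamma\le D$, Eq. (11) converts a lower bound on $\Gamma$ into a lower bound on $w$.

### B. Extra Components in the Tails

The entropy term can shrink the variance of an outer component. The fitted density is then much smaller than $p$ far out in the tail, and an extra component there increases the harmony.

**Lemma 8.** Let $\nu=1$ and $\phi_1^*=N(0,1)$. For $j\ge2$, let $-1/\varepsilon\le m_j\le-1$ and $\varepsilon\le\sigma_j\le1$. Suppose that, for some sequence $\lambda>0$,
$$\|b_1+\lambda(x^2-1)\|_1=o(\lambda),\qquad\beta=O(\lambda),\qquad\sqrt\omega=o(\lambda).$$
There is a constant $C$ such that, if the search set contains $\mathcal A_{C/\lambda}$, then eventually $w\ge e^{-C/\lambda}$.

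**Proof:** We first choose $v$. As $v\to\infty$, the positive part of $\Phi_2$ tends to infinity. Its negative part is at most
$$C\int_{\{u_0<1\}}\sqrt{u_0}\,dz\le C\int e^{-z^2/4}dz.$$
So we can fix $v$ with $\Phi_2\ge2$, and then $T>0$ with $e^{-T^2}<1/(2\Phi_0)$. Put
$$x_0=T/\sqrt\lambda,\qquad\rho=e^{-1/\lambda}.$$
Eventually $\lambda\le\|b_1\|_1\le C\delta$. Hence $\rho(1+x_0+\varepsilon^{-1})\varepsilon^{-2}\to0$, and Lemma 7 applies.

By Theorem 1(ii) and Lemma 1(b), uniformly in $x$,
$$Y_1(x)=-\lambda(x^2-1)+o(\lambda)(1+x^2),\qquad|Y_j(x)|\le C\lambda(1+z_j^2).$$
Thus $Y_1(x_0)\to-T^2$. For $j\ge2$, we have $z_j(x_0)\ge(x_0+1)/\sigma_j$, so that
$$\frac{f_j(x_0)e^{Y_j(x_0)}}{f_1(x_0)}\le\frac2{\sigma_j}\exp\Big\{\frac{x_0^2}2-\Big(\frac12-C\lambda\Big)\frac{(x_0+1)^2}{\sigma_j^2}\Big\}.$$
Over $0<\sigma_j\le1$, the right side is eventually largest at $\sigma_j=1$, where it equals $e^{-x_0+O(1)}\to0$. Therefore
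$$q(x_0)/p(x_0)\le q(x_0)/f_1(x_0)\to e^{-T^2}.$$
Lemma 7 now gives $\Gamma\ge\rho\,p(x_0)\ge e^{-C/\lambda}$ eventually, while Eq. (11) gives $\Gamma\le C\sqrt w$. **Q. E. D.**

**Theorem 2.** The following Gaussian mixtures have $\varepsilon\to0$ as $L\to\infty$. The conclusions hold for all large $L$ and all $k>k^*$, with constants depending only on $k^*$.

(a) Let $p=\frac12N(0,1)+\frac12N(-2L,1)$. Every $k$-maximizer over $\mathcal F_1$ satisfies
$$e^{-C/\varepsilon}\le w\le e^{-c/\varepsilon}.$$
Every $k$-maximizer over $\mathcal A_r$ has $w=0$ if $5L^2\le r\le c/\varepsilon$, and has $w>0$ if $r\ge C/\varepsilon$.

(b) For $k^*\ge2$, let $p$ be the equally weighted mixture of $N(0,1)$, $N(-L,e^{-2L^2})$ and $N(-jL^2,1)$, $3\le j\le k^*$. Every $k$-maximizer over $\mathcal F_1$ satisfies
$$\|Y_1\|_1\ge c\delta,\qquad w\ge e^{-C/\delta}.$$

**Proof:** We use the identity $\xi_1=\sum_l\tau_l^*\ln(f_1/f_l)$. Since $1$, $x$ and $x^2-1$ are orthogonal under $N(0,1)$,
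$$b_1=E_1\xi_1+E_1[\xi_1x]\,x+\tfrac12E_1[\xi_1(x^2-1)]\,(x^2-1).\tag{18}$$

(a) Put $t=\ln(f_1/f_2)=2L(x+L)$ and
$$\kappa=p\tau_1^*\tau_2^*=\frac{\sqrt{f_1f_2}}{2\cosh(t/2)}\ \propto\ \frac{e^{-t^2/(8L^2)}}{\cosh(t/2)} .$$
Then $\varepsilon=\int\kappa\le e^{-L^2/2}$. Let $\lambda=\int\kappa t^2$. By dominated convergence, $\lambda/\varepsilon$ tends to a positive constant.

We have $f_1\xi_1=\kappa t$ and $x=t/(2L)-L$, and $\kappa$ is even in $t$. So the three expectations in Eq. (18) are $0$, $\lambda/L$ and $-2\lambda$. Hence
$$b_1=\lambda x/L-\lambda(x^2-1).$$
By symmetry $\beta=\|b_1\|_1$, which is of order $\varepsilon$, and $\omega=0$. Theorem 1(i) and Lemma 8 give the two bounds on $w$.

For $r\ge5L^2$, the set $\mathcal A_r$ is a search set. If $\|Z\|_j\le1$ for some $j$, then $|Z|\le C(L^2+x^2)$ by Lemma 1(b). Thus $\Lambda(\mathcal A_r)\le Cr$. The statements on $\mathcal A_r$ follow from Theorem 1(iii) and Lemma 8.

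(b) First let $k^*=2$. Put $\sigma=e^{-L^2}$ and $\theta=\sigma L\varphi(L)$, and substitute $x=-L+\sigma Ly$. Then $t=\ln(f_2/f_1)$ satisfies
$$\frac t{L^2}=\frac32-\sigma y-\frac{(1-\sigma^2)y^2}2\longrightarrow\frac{3-y^2}2 .$$
Hence $\tau_2^*\to1_{\{y^2<3\}}$ almost everywhere, and $\tau_2^*\le\min(1,e^t)\le Ce^{-y^2/4}$. Moreover, $\varphi(x)/\varphi(L)$ tends to 1 and is at most $e^{|y|}$. Since $\xi_1=-\tau_2^*t$, dominated convergence gives
$$E_1\tau_2^*=(2\sqrt3+o(1))\,\theta,\qquad E_1[\xi_1x^i]=-(2\sqrt3+o(1))\,\theta L^2(-L)^i\quad(i=0,1,2).$$
So $\varepsilon=\frac12E_1\tau_2^*$ is of order $\theta$, and $\ln(1/\varepsilon)\sim3L^2/2$. By Eq. (18),
$$\|b_1+\lambda(x^2-1)\|_1=o(\lambda),\qquad\lambda=\sqrt3\,\theta L^4,\tag{19}$$
and $\lambda$ is of order $\delta$.

Now let $k^*>2$. For $j\ge3$ and $l\ne j$, cutting the line midway between the two means gives
$$\int p\tau_j^*\tau_l^*\le\int\min(f_j,f_l)\le e^{-cL^4}.$$
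So $\pi=\sum_{j\ge3}\tau_j^*$ satisfies $E_1\pi+E_2\pi\le e^{-cL^4}$. The added components multiply $\tau_1^*$ and $\tau_2^*$ by $1-\pi$, so $\varepsilon$ is still of order $\theta$.

They change $\xi_1$ by at most $\pi\sum_l|\ln(f_1/f_l)|$, and the quadratics $\ln(f_1/f_l)$ have coefficients bounded by $e^{CL^2}$. By the Cauchy–Schwarz inequality, the expectations in Eq. (18) change by at most $e^{-cL^4}$. So Eq. (19) remains valid.

The sum $\sum_{j\ge3}\tau_j^*(1-\tau_j^*)$ vanishes only at points of the simplex with entropy at most $\ln2$. By compactness it is at least $c$ wherever $I^*>1.95$. Hence $\omega\le e^{-cL^4}$.

In both cases $\beta\le C\delta=O(\lambda)$ by Lemma 3. Theorem 1(ii) and Lemma 8 give the two conclusions. **Q. E. D.**

By Theorem 2(b), the bounds $w\le e^{-c/\delta}$ and $d\le C\delta$ of Theorem 1 are optimal, up to the constants, for every $2\le k^*\le7$. By Theorem 2(a), the order $1/\beta$ of the reach allowed in Theorem 1(iii) is optimal as well.

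### C. Extra Components Where Many Actual Components Meet

A second mechanism requires no bias. Where many actual components have equal posterior probability, a narrow extra component can reduce the entropy by more than it costs in likelihood.

**Theorem 3.** Suppose that either $\nu=1/20$ and $k^*\ge8$, or $\nu=1$ and $k^*\ge10$. There is a sequence of equally weighted $k^*$-component mixtures from $\mathcal F_\nu$, with $\varepsilon\to0$, such that for every $k>k^*$ every $k$-maximizer over $\mathcal F_\nu$ satisfies
$$w\ge\frac{c\,\varepsilon}{\ln^{k^*}(1/\varepsilon)} .$$
Here $c>0$ depends only on $k^*$.

**Proof:** Let $M(l)=\int e^{ly-y^2/2}d\mu(y)$. This function is continuous and increasing for $l\ge0$, and $\ln M(l)\sim l^2/2$ by Eq. (4). For large $L$, put $\sigma_j=L^{2-2j}$ and define $L_j\ge L$ by $\sigma_j^\nu M(L_j)=M(L)$. Then $L_j/L\to1$. The functions
$$\phi_j^*(x)=\frac1{M(L)}\exp\Big\{\frac{L_jx}{\sigma_j}-\frac{x^2}{2\sigma_j^2}\Big\},\qquad j=1,\dots,k^*,$$
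belong to $\mathcal F_\nu$, and they all take the value $1/M(L)$ at $0$.

We first bound the overlap. For $i<j$, cut the line at $3\sigma_i/L$, which is at least $3L\sigma_j$. Once all $L_j\le1.2L$, we obtain
$$\int\min(\phi_i^*,\phi_j^*)\le\frac1{M(L)}\Big[e^{3L_i/L}M(0)+\int_{y>3L}e^{-y^2/10}d\mu(y)\Big]\le\frac C{M(L)} .$$
Therefore
$$\varepsilon\le C/M(L),\qquad\ln(1/\varepsilon)\ge cL^2 .\tag{20}$$

By Theorem 1, $d\le C\sqrt\varepsilon$. Since $z_j(0)=-L_j$, Lemma 1(b) gives $|Y_j(0)|\le CdL^2\to0$. It follows that $q(0)/p(0)\to1$ and $I(0)\to\ln k^*$.

Apply Lemma 7 with $x_0=0$, $v=1$ and $\rho=L^{-2k^*}$. Its hypothesis holds because $\rho/\sigma_j\le L^{-2}$. We obtain
$$\Gamma\ge\frac{\rho^\nu\Phi_0}{M(L)}\,(\chi-1+o(1)),\qquad\chi=\frac{\Phi_2+\Phi_1\ln k^*}{\Phi_0}=E\,\frac{\ln k^*-U}{1+e^{-U}} .$$
Here $U=z^2/2$ has, under $u_0\,d\mu/\Phi_0$, the gamma law with shape $\nu/2$ and scale 1.

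We check that $\chi>1$. If $\nu=1/20$ and $k^*\ge8$, the bounds $1/2\le1/(1+e^{-U})\le1$ give
$$\chi\ge\frac{\ln8}2-\frac1{40}>1.01 .$$
If $\nu=1$, expand $1/(1+e^{-U})$ as an alternating geometric series. Its partial sums lie in $[0,1]$, so we may integrate term by term:
$$\chi=\ln k^*\sum_{m\ge1}\frac{(-1)^{m-1}}{m^{1/2}}-\frac12\sum_{m\ge1}\frac{(-1)^{m-1}}{m^{3/2}} .$$
The two sums are $(1-\sqrt2)\zeta(1/2)=0.6048\ldots$ and $(1-2^{-1/2})\zeta(3/2)=0.7651\ldots$. For $k^*\ge10$, this gives $\chi>0.604\times2.302-0.383>1.007$.

In both cases, Eq. (20) yields
$$\Gamma\ge\frac{cL^{-2k^*}}{M(L)}\ge\frac{c\,\varepsilon}{\ln^{k^*}(1/\varepsilon)} .$$
On the other hand, $\Gamma\le C(w+e^{-c/\sqrt\varepsilon})$ by Eq. (11), and the exponential term is negligible in comparison. **Q. E. D.**

Together with Theorem 1(i), this shows that the worst-case extra weight is $\varepsilon^{1+o(1)}$ in both cases of Theorem 3. In particular, seven cannot be replaced by eight in Theorem 1(i).

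## V. Conclusions

We have proved a quantitative AMS property of the asymptotic harmony function for regular exponential families, under weak overlap and a lower bound on the true proportions. Every global maximizer finds the actual components, whatever the number of fitted ones. For $2\le k^*\le7$, the worst-case weight of the extra components is $\exp\{-\Theta(1/(\varepsilon\ln^2(1/\varepsilon)))\}$, and this weight is zero on a search set of reach at most $c/\beta$. From $k^*=8$ on, the worst case in a suitable regular family is $\varepsilon^{1+o(1)}$.

For the Gaussian family itself, we have established this polynomial worst case only for $k^*\ge10$, so the cases $k^*=8$ and $k^*=9$ remain open. We do not claim that the term $\sqrt\omega$ in Theorem 1(ii) is sharp. Finite samples and local maxima are not treated here.
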